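\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\V}{\mathcal V}
\newcommand{\Ed}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vv}{\mathbf v}
\newcommand{\vu}{\mathbf u}
\newcommand{\noise}{\boldsymbol\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Many Labels Does Network Lasso Need?\\
Optimal Rates on Every Graph, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) learns a vector-valued graph signal from a few
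labels. Its recovery guarantees usually assume a compatibility condition
between the graph, the clusters and the labelled nodes. We remove this
assumption. For any sampling set, one maximum flow yields a set of nodes outside
which nLasso is exact, in every dimension and for every norm. This set is empty
if and only if all signals with the given clusters are recovered. For randomly
sampled labels, with or without outliers, we determine the distribution-free
minimax error of every connected weighted graph up to constant factors. It is an
explicit function of the Gomory--Hu tree of the graph, and nLasso attains it.
\end{abstract}

\section{Introduction}

The network Lasso \cite{Hallac} assigns a vector in $\mathbb R^p$ to each node
of a weighted data graph. It fits the available labels while penalizing total
variation (TV). Jung, Tran and Mara \cite{JTM} for $p=1$, and Tran, Basirian and
Jung \cite{TBJ} for general $p$, proved that nLasso is accurate when the
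labelled nodes satisfy a flow condition or a network compatibility condition
(NCC). These conditions are only sufficient, and they say nothing once they fail
anywhere in the graph. The vector version also loses a factor $\sqrt p$. They
leave open how many labels nLasso needs on a given graph, and whether another
method would need fewer.

Most is known for binary labels, where TV minimization is the minimum cut
classifier \cite{BlumChawla}. Cuts of weight at most $B$ have VC dimension
$O(B/c_1)$, where $c_1$ is the weight of a minimum cut \cite{Kleinberg,KSS}.
Counting cuts gives error bounds of order $B/(c_1M)$ from $M$ random labels, up
to logarithms \cite{BLRR,Hanneke06}. One weakly attached node makes such a bound
vacuous. For online prediction, optimal algorithms are known on trees
\cite{CGV}. The theory of TV denoising, e.g.\ \cite{HR,Padilla,CG}, concerns
scalar signals observed at all nodes.

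In this paper we prove that nLasso is an optimal learner on each individual
graph. Let $c_1\le c_2\le\cdots$ be the edge weights of a Gomory--Hu tree. For
clustered signals whose cluster boundaries weigh at most $B$, put
\[
 D=\max\{m: mc_m\le B\},\qquad
 \Gamma=\max\{s\log(em/s): 1\le s\le m\le M,\ sc_m\le B\}.
\]
Draw $M$ labelled nodes from any distribution. Up to a confidence term, the mass
of the nodes at which nLasso fails to return \emph{exactly} the true vector is
$O(D/M)$. If each label may be replaced by an arbitrary vector with a fixed
probability $\eta\in(0,1/2)$, this mass is $O(\Gamma/M)$. On no graph can any
method improve either distribution-free guarantee by more than a constant factor
(Theorem~\ref{thm:minimax}). The constants do not depend on the graph, the
number of clusters, the cluster values, the dimension or the norm. The second
bound extends to additive noise and to signals that are not clustered
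(Theorem~\ref{thm:noisy}).

Two results drive the analysis. Theorem~\ref{thm:where} confines the errors of
the vector-valued problem to one side of a scalar minimum cut. This replaces the
NCC by a necessary and sufficient condition. Lemma~\ref{lem:tree} shows that, on
any set of $t$ nodes, the cuts of the graph dominate those of a random tree with
weights $c_1/2,\dots,c_{t-1}/2$.

\section{Problem Formulation}

The data graph $(\V,\Ed)$ is connected and undirected, with $N\ge2$ nodes and
edge weights $W_{ij}>0$. For $A\subseteq\V$, let $w(A)$ be the total weight of
the edges with exactly one end in $A$. Fix an arbitrary norm $\|\cdot\|$ on
$\mathbb R^p$. A graph signal is a map $\vx[\cdot]:\V\to\mathbb R^p$. It is
\emph{clustered} along a partition $\F$ of $\V$ if it is constant on each
cluster $\C\in\F$. The boundary $\partial\F$ consists of the edges that join
different clusters. Logarithms are natural.

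We observe labels $\vy_m=\vx[i_m]+\noise_m$ at nodes $i_1,\dots,i_M$, which need
not be distinct. An nLasso solution with parameter $\lambda>0$ is any
\begin{equation}\label{eq:nlasso}
 \hat\vx\in\argmin_{\tilde\vx[\cdot]}\ \sum_{m=1}^M\|\tilde\vx[i_m]-\vy_m\|
 +\lambda\sum_{\{i,j\}\in\Ed}W_{ij}\|\tilde\vx[i]-\tilde\vx[j]\| .
\end{equation}
All our upper bounds hold for every solution.

Each label is either \emph{regular} ($\sigma_m=1$) or an \emph{outlier}
($\sigma_m=-1$). The learner does not know which. \emph{Random sampling with
outlier rate $\eta\in[0,1/2)$} means that the pairs $(i_m,\sigma_m)$ are i.i.d.,
that $i_m$ has some distribution $\mu$ on $\V$, and that
$\mathbb P(\sigma_m=-1\mid i_m)\le\eta$. The errors $\noise_m$ may be chosen by
an adversary who sees the whole sample. Those of outliers are never restricted.

For $r>0$ put $\langle\vv\rangle_r=\min\{1,\|\vv\|/r\}$, and put
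$\langle\vv\rangle_0=\one\{\vv\ne0\}$. We measure error and smoothness by
\[
 \err_r(\hat\vx)=\sum_{i\in\V}\mu(i)\,\langle\hat\vx[i]-\vx[i]\rangle_r,\qquad
 B_r(\vx)=\sum_{\{i,j\}\in\Ed}W_{ij}\,\langle\vx[i]-\vx[j]\rangle_r .
\]
Thus $\err_0$ is the mass of the nodes that are not recovered exactly, and
$B_0(\vx)$ is the boundary weight of the partition into level sets of $\vx$. For
$r>0$, $B_r(\vx)$ is at most the TV of $\vx$ divided by $r$.

\section{Where is Network Lasso Accurate?}

Scalar TV problems can be analysed one level set at a time. For vectors we use
radial shrinkage instead. It reduces TV in every normed space.

\begin{lemma}\label{lem:shrink}
Let $0<\tau\le r$ and $\vz^\tau=(1-\tau/\max\{r,\|\vz\|\})\,\vz$. For
$\vv,\vz_1,\vz_2\in\mathbb R^p$ and $\psi_l=\langle\vz_l\rangle_r$,
\[
 \|\vv+\vz_1^\tau-\vz_2^\tau\|\le\|\vv+\vz_1-\vz_2\|
 -\tau|\psi_1-\psi_2|+2\tau\langle\vv\rangle_r .
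\]
\end{lemma}
\begin{proof}
By symmetry assume $\|\vz_1\|\ge\|\vz_2\|$. Put
$\kappa_l=1/\max\{r,\|\vz_l\|\}$. Then $\kappa_1\le\kappa_2\le1/r$,
$\psi_l=\kappa_l\|\vz_l\|$ and $\psi_1\ge\psi_2$. In the identity
\[
 \vv+\vz_1^\tau-\vz_2^\tau=(1-\tau\kappa_2)(\vv+\vz_1-\vz_2)
 +\tau\kappa_2\vv+\tau(\kappa_2-\kappa_1)\vz_1
\]
all three coefficients are nonnegative. Since
$\|\vv+\vz_1-\vz_2\|\ge\|\vz_1\|-\|\vz_2\|-\|\vv\|$, the change of the norm is
at most
\[
 -\tau\kappa_2(\|\vz_1\|-\|\vz_2\|-2\|\vv\|)+\tau(\kappa_2-\kappa_1)\|\vz_1\|
 \le-\tau(\psi_1-\psi_2)+2\tau\|\vv\|/r .
\]
As $\|\vz_l^\tau-\vz_l\|=\tau\psi_l$, the change is also at most
$\tau(\psi_1+\psi_2)\le-\tau(\psi_1-\psi_2)+2\tau$.
\end{proof}

\begin{definition}
Fix a partition $\F$. For $A\subseteq\V$, let $w^\circ(A)$ be the weight of the
edges in $\Ed\setminus\partial\F$ with exactly one end in $A$. Let
$b(A)=\sum_{i\in A}\sum_{j:\{i,j\}\in\partial\F}W_{ij}$, and set
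\[
 g_0(A)=w^\circ(A)-b(A),\qquad
 g(A)=\lambda g_0(A)+\sum_{m:\,i_m\in A}\sigma_m .
\]
The \emph{unresolved set} $\U$ is the largest minimizer of $g$.
\end{definition}

Both functions are a cut function plus an additive function. Hence they are
submodular: $g(A\cup A')+g(A\cap A')\le g(A)+g(A')$. A union of minimizers is
therefore a minimizer, so $\U$ is well defined.

\begin{theorem}\label{thm:where}
Suppose that the regular labels are exact.
\begin{enumerate}
\item[(a)] If $\vx$ is clustered along $\F$, every nLasso solution satisfies
$\hat\vx[i]=\vx[i]$ for all $i\notin\U$.
\item[(b)] If $\U\ne\emptyset$, there are a signal $\vx$ clustered along $\F$
and values of the outliers for which $\vx$ is not the unique nLasso solution.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\vz=\hat\vx-\vx$ and suppose that $Z=\{i\notin\U:\vz[i]\ne0\}$ is
nonempty. Take $\tau=r=\min_{i\in Z}\|\vz[i]\|$ and replace $\vz[i]$ by
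$\vz[i]^\tau$ for $i\in Z$ only. Each of these values moves by $\tau$ towards
the truth. Before weighting, the terms of \eqref{eq:nlasso} change as follows.
\begin{itemize}
\item An intra-cluster edge with both ends in $Z$ does not grow, by
Lemma~\ref{lem:shrink} with $\vv=0$.
\item An intra-cluster edge from $Z$ to $\V\setminus(\U\cup Z)$, where $\vz=0$,
shrinks by $\tau$.
\item An intra-cluster edge from $Z$ to $\U$ grows by at most $\tau$.
\item A boundary edge grows by at most $\tau$ for each end in $Z$.
\item A label at a node of $Z$ changes its term by at most $-\tau\sigma_m$.
\end{itemize}
The total change of the objective is thus at most $\tau(g(\U)-g(\U\cup Z))$.
This is negative because $\U$ is the largest minimizer, contradicting the
optimality of $\hat\vx$.

(b) We have $g(A)=\sum_{\C\in\F}g(A\cap\C)$, so $\U\cap\C$ minimizes $g$ among
the subsets of $\C$. Choose $\C$ with $A=\U\cap\C\ne\emptyset$. Then $g(A)\le0$.
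Let $\vu$ be a unit vector. Set $\vx=0$ on $\C$, and give the other clusters
distinct values $a\vu$ with $a\ge1$. Give every outlier the error $\vu$. Adding
$\vu/2$ to $\vx$ on $A$ changes the objective by exactly $g(A)/2\le0$.
\end{proof}

So $\U=\emptyset$ is necessary and sufficient for exact recovery of all signals
clustered along $\F$. The condition involves neither $p$ nor the norm. One
maximum flow computes $\U$. Give each intra-cluster edge capacity
$\lambda W_{ij}$. Join a source to node $i$ with capacity $\lambda b(\{i\})$
plus the number of outliers at $i$. Join $i$ to a sink with capacity equal to
its number of regular labels. Then $\U$ is the largest source side of a minimum
cut. Part (a) is related to isolating cuts \cite{Dahlhaus} and to partial
optimality in discrete labelling problems \cite{Kovtun}.

Without outliers, part (a) and Theorem~\ref{thm:clean} below also cover the
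estimator of \cite{TBJ}, which combines Euclidean TV with an $\ell_1$ data term.
Indeed, a label term at a node of $Z$ then drops by at least $\tau$. Applying
the NCC of \cite{TBJ}, with constants $K=1/\lambda$ and $L>\sqrt p$, to
indicators of subsets of a cluster shows that it implies $\U=\emptyset$.

As an example, take a complete graph with clusters of $n$ nodes, weights
$W_{\rm in}$ inside clusters and weights $W_{\rm out}$ between them. Label $S<n$
nodes per cluster exactly, and take $\lambda$ small. For $A$ inside a cluster,
$g_0(A)=|A|\,(W_{\rm in}(n-|A|)-W_{\rm out}(N-n))$. Hence all clustered signals
are recovered precisely when $SW_{\rm in}>(N-n)W_{\rm out}$.

\section{How Many Labels Does Network Lasso Need?}

Gomory and Hu \cite{GH} construct, with $N-1$ maximum flows, a weighted tree on
$\V$ with two properties. Deleting a tree edge splits $\V$ into sets $A$ and
$\V\setminus A$ such that $w(A)$ is the weight of that edge. For any two nodes,
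the least weight on the tree path between them is the minimum of $w(A)$ over the
sets $A$ that separate them.

\begin{definition}
The \emph{cut spectrum} $c_1\le\dots\le c_{N-1}$ lists the edge weights of a
Gomory--Hu tree. For $B\ge c_1$, with $s$ and $m$ ranging over integers, let
\begin{align*}
 D&=\max\{m\le N-1:\ mc_m\le B\},\\
 \Gamma&=\max\{s\log(em/s):\ 1\le s\le m\le\min\{M,N-1\},\ sc_m\le B\}.
\end{align*}
\end{definition}

We assume $B\ge c_1$ from now on, so $D,\Gamma\ge1$. (If $B_0(\vx)<c_1$, then
$\vx$ is constant.) On an unweighted path with $B\le M<N$, we have
$D=\lfloor B\rfloor$ and $\Gamma$ is of order $B\log(eM/B)$. If $\V$ splits into
$K$ subgraphs, each with minimum cut at least $\Lambda$, then at most $K-1$ tree
edges weigh less than $\Lambda$. In that case $D\le\max\{K-1,B/\Lambda\}$,
however small $c_1$ is.

The next lemma goes back to Saran and Vazirani \cite{SV}.

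\begin{lemma}\label{lem:SV}
Let $0\le n\le N-1$. Any $n+1$ disjoint nonempty sets satisfy
$\sum_lw(A_l)\ge c_1+\dots+c_n$. Some partition of $\V$ into $n+1$ nonempty sets
satisfies $\sum_lw(A_l)\le2(c_1+\dots+c_n)$.
\end{lemma}
\begin{proof}
Order the sets by increasing $w(A_l)$ and pick $v_l\in A_l$. For $j\le n$, any
two of $v_1,\dots,v_{j+1}$ are separated by a cut of weight at most $w(A_j)$.
Deleting the tree edges of weight at most $w(A_j)$ therefore separates these
$j+1$ nodes, so $c_j\le w(A_j)$.

For the second claim, delete the $n$ lightest tree edges. A graph edge leaving a
component crosses the cut of a deleted tree edge incident to that component.
Each deleted edge is incident to two components.
\end{proof}

We now compare the graph, as seen from a sample, with a tree. The size of this
tree depends on the sample and not on $N$. For $S\subseteq T\subseteq\V$ let
$w_T(S)=\min\{w(A):A\cap T=S\}$.

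\begin{lemma}\label{lem:tree}
Let $T\subseteq\V$ have $t\ge1$ nodes. There is a random tree on $T$, with
numbered edges $f_1,\dots,f_{t-1}$, such that
\begin{equation}\label{eq:tree}
 w(A)\ge\frac12\,\E\sum_{j<t}c_j\one\{A\text{ separates the ends of }f_j\}
 \qquad\text{for all }A\subseteq\V .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] For every $u>0$,
$\sum_{S\subseteq T}e^{-uw_T(S)}\le2\prod_{j<t}(1+e^{-uc_j/2})$.
\item[(b)] If $w_T(S)\le2B$ for all $S\subseteq T$, then $t\le18D$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the minimax theorem for finite games, it suffices to find, for each
distribution of $A$, one numbered tree that satisfies \eqref{eq:tree} on average
over $A$. Let $\rho(i,j)$ be the probability that $A$ separates $i$ and $j$.
This is a pseudometric, and we need
\begin{equation}\label{eq:moat}
 \sum_{\{i,j\}\in\Ed}W_{ij}\rho(i,j)\ge\frac12\sum_{j<t}c_j\rho(f_j).
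\end{equation}
Take a minimum spanning tree of $(T,\rho)$ and number its edges by decreasing
length. For $a\ge0$, let $n(a)$ be the number of its edges longer than $2a$.
Deleting them splits $T$ into $n(a)+1$ groups. By minimality of the tree,
different groups are more than $2a$ apart. Their closed $a$-neighbourhoods
$A_l(a)\subseteq\V$ are therefore disjoint. Lemma~\ref{lem:SV} gives
\[
 \int_0^\infty\sum_lw(A_l(a))\,da\ge\int_0^\infty\sum_{j\le n(a)}c_j\,da
 =\frac12\sum_{j<t}c_j\rho(f_j).
\]
Now fix $\{i,j\}\in\Ed$. Put $a_i=\rho(i,T)$, $a_j=\rho(j,T)$ and
$a^*=(a_i+a_j+\rho(i,j))/2$. Then $a^*\ge\max\{a_i,a_j\}$. For $a\ge a^*$, the
points of $T$ nearest to $i$ and to $j$ are within $2a$ of each other, so $i$
and $j$ lie in the same neighbourhood. Thus the edge can leave a neighbourhood
containing $i$ only for $a\in[a_i,a^*)$, and likewise for $j$. It contributes at
most $W_{ij}(2a^*-a_i-a_j)=W_{ij}\rho(i,j)$ to the left integral. This proves
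\eqref{eq:moat}.

(a) Apply \eqref{eq:tree} to a set attaining $w_T(S)$, and use Jensen's
inequality to move the expectation outside the exponential. For a fixed tree,
each set of tree edges is the boundary of exactly two subsets of $T$. Summing
over $S$ gives the product.

(b) Averaging \eqref{eq:tree} over a uniformly random $S\subseteq T$ gives
$\sum_{j<t}c_j\le8B$. Since $c_j>B/(D+1)$ for $j>D$, we get
$t<9(D+1)\le18D$.
\end{proof}

This proof uses moat growing \cite{GW}. Counting cuts through tree packings is
due to Karger \cite{Karger}, and the use of Jensen's inequality is as in
\cite{WJW}. We first apply the lemma to exact labels, where nLasso needs no
knowledge of $B$.

\begin{theorem}\label{thm:clean}
Let $\partial\F$ have weight at most $B$, and let
$\lambda<1/\max_i\sum_jW_{ij}$. Sample $M$ exact labels from any distribution
$\mu$, without outliers. For $\delta\in(0,1)$, with probability at least
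$1-\delta$, every signal clustered along $\F$ and every corresponding nLasso
solution satisfy
\[
 \err_0(\hat\vx)\le\mu(\U)\le\frac{e\,(18D+\lceil\log(1/\delta)\rceil)}{M}.
\]
Moreover, $\E\,\mu(\U)\le(18D+1)/(M+1)$.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:where}. For $S\subseteq\V$, let $U(S)$
be the largest minimizer of $g_0$ among the subsets of $\V\setminus S$. Removing
a labelled node from a set raises $\lambda g_0$ by less than $1$, so it lowers
$g$. Hence $\U=U(\{i_1,\dots,i_M\})$. Put $k=18D$. We need two properties.

\emph{(i) If $S\subseteq S'$, then $U(S')\subseteq U(S)$.} Write $A=U(S)$ and
$A'=U(S')$. The set $A\cap A'$ avoids $S'$, so $g_0(A\cap A')\ge g_0(A')$. By
submodularity, $g_0(A\cup A')\le g_0(A)$. Since $A\cup A'$ avoids $S$, it equals
$A$.

\emph{(ii) Every $S$ contains a set $T$ with $U(T)=U(S)$ and $|T|\le k$.} Take
an inclusion-minimal $T\subseteq S$ with $U(T)=U(S)$. Put $g^*=g_0(U(T))\le0$
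and $A_i=U(T\setminus\{i\})$ for $i\in T$. Then $g_0(A_i)\le g^*$. Also
$A_i\cap T=\{i\}$, since otherwise $A_i$ would avoid $T$ and equal $U(T)$.

Every nonempty union $A$ of these sets has $g_0(A)\le g^*$, by induction.
Indeed, if $i\in T\setminus A$, then $A\cap A_i$ avoids $T$, and so
\[
 g_0(A\cup A_i)\le g_0(A)+g_0(A_i)-g_0(A\cap A_i)\le g^* .
\]
Each boundary edge is counted at most twice in
$w(A)-g_0(A)=b(A)+w(A)-w^\circ(A)$. Thus $w(A)\le2B$. These unions and the empty
set cut out every subset of $T$, so Lemma~\ref{lem:tree}(b) gives $|T|\le k$.

Now fix $n\ge1$ and draw $M+n$ nodes $i_m$ independently from $\mu$. For a set
$R$ of $n$ indices, let $U_R=U(\{i_m:m\notin R\})$. Call $R$ \emph{missed} if
$i_m\in U_R$ for all $m\in R$. By exchangeability,
\[
 \E\,\mu(\U)^n=\E\,\#\{\text{missed }R\}\Big/\binom{M+n}{n}.
\]
For each missed $R$, property (ii) gives a set $T_R$ of at most $k$ indices,
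disjoint from $R$, with $U(\{i_m:m\in T_R\})=U_R$. If $R\ne R'$ are missed, then
$R\cap T_{R'}\ne\emptyset$. Otherwise (i) would give $U_R\subseteq U_{R'}$. All
nodes indexed by $R$ would then lie in $U_{R'}$, forcing $R\subseteq R'$.

Order the indices uniformly at random. By this intersection property, the events
``all of $R$ precedes all of $T_R$'' are disjoint for different missed sets.
Each has probability at least $1/\binom{k+n}{n}$. So at most $\binom{k+n}{n}$
sets are missed, and
\[
 \E\,\mu(\U)^n\le\binom{k+n}{n}\Big/\binom{M+n}{n}\le\Big(\frac{k+n}{M}\Big)^n .
\]
The first inequality with $n=1$ bounds the mean. Markov's inequality with
$n=\lceil\log(1/\delta)\rceil$ gives the tail bound.
\end{proof}

The last part combines the sampling identity of \cite{GW01} with Bollob\'as's
set-pair inequality \cite{Bollobas}. Hanneke \cite{Hanneke16} showed in general
that monotone error regions avoid the usual logarithmic factor. Property (ii)
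with $S=\V$ has a further consequence: at most $18D$ well-placed labels let
nLasso recover every signal clustered along $\F$ at all nodes.

Our next result allows outliers, additive noise and arbitrary signals.

\begin{theorem}\label{thm:noisy}
Sample $M$ labels from any distribution $\mu$ with outlier rate $\eta<1/2$. Put
$h=1-2\eta$, $\gamma=\Gamma+\log(eM)$ and $\lambda=8\gamma/(hB)$. With
probability at least $1-\delta$, the following holds for all $r\ge0$, all
signals with $B_r(\vx)\le B$, all errors $\noise_m$ and all nLasso solutions:
\begin{equation}\label{eq:noisy}
 \err_r(\hat\vx)\le\frac{60\gamma+3\log(2/\delta)}{h^2M}
 +\frac{6}{hM}\sum_{m:\,\sigma_m=1}\langle\noise_m\rangle_r .
\end{equation}
\end{theorem}
\begin{proof}
It suffices to treat $r>0$ and then let $r\to0$.

\emph{Step 1: reduction to a scalar signal.} Let $\vz=\hat\vx-\vx$ and
$\psi[i]=\langle\vz[i]\rangle_r$. Replace $\vz[i]$ by $\vz[i]^\tau$ at all
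nodes, with $\tau=r$. Apply Lemma~\ref{lem:shrink} to each edge with
$\vv=\vx[i]-\vx[j]$, and to each regular label with $\vv=-\noise_m$ and
$\vz_2=0$. The term of an outlier grows by at most $\tau\psi[i_m]$. The
objective cannot decrease, so
\begin{equation}\label{eq:basic}
 \sum_m\sigma_m\psi[i_m]+\lambda\sum_{\{i,j\}\in\Ed}W_{ij}|\psi[i]-\psi[j]|
 \le2\lambda B+2\sum_{m:\,\sigma_m=1}\langle\noise_m\rangle_r .
\end{equation}

\emph{Step 2: a uniform bound over node sets.} Define
\[
 X=\max_{A\subseteq\V}\Big(\frac{h^2}{3}M\mu(A)-h\sum_m\sigma_m\one_A(i_m)
 -h\lambda w(A)\Big).
\]
Let $i_1',\dots,i_M'$ be an independent sample from $\mu$. Let $T$ be the set of
all nodes $i_m$ and $i'_m$. Using Jensen's inequality and bounding the maximum
by a sum, we obtain
\[
 \E e^X\le\E\sum_{S\subseteq T}e^{-h\lambda w_T(S)}
 \prod_{m=1}^M\exp\Big(\frac{h^2}{3}\one_S(i_m')-h\sigma_m\one_S(i_m)\Big).
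\]
Condition on the unordered pairs $\{i_m,i'_m\}$. This fixes $T$, and the $M$
factors remain independent. Since $0<h\le1$,
\[
 e^{h^2/3}\le1+h^2/2,\qquad
 \E[e^{-h\sigma_m}\mid i_m]\le\cosh h-h\sinh h\le1-h^2/2 .
\]
If both nodes of a pair lie in $S$, the mean of its factor is at most the
product of these two bounds. If exactly one does, it is at most their average.
If neither does, the factor is $1$. So every factor has mean at most $1$. As
$|T|\le2M$ and the $c_j$ are nondecreasing, Lemma~\ref{lem:tree}(a) yields
\[
 \E e^X\le2e^{2\Sigma},\qquad\text{where }\
 \Sigma=\sum_{j\le\min\{M,N-1\}}e^{-h\lambda c_j/2}.
\]
Hence $X\le2\Sigma+\log(2/\delta)$ with probability at least $1-\delta$.

\emph{Step 3: $\Sigma\le2\gamma$.} We claim that, for
$\gamma<j\le\min\{M,N-1\}$,
\[
 h\lambda c_j/2=4\gamma c_j/B\ge2\log(ej/\gamma).
\]
If $c_j>B$, this follows from $\gamma\ge\log(eM)$. Otherwise let
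$s=\lfloor B/c_j\rfloor\ge1$. We have $s<j$, since $jc_j\le B$ would imply
$\Gamma\ge j$. Thus $s\log(ej/s)\le\Gamma$, and in particular $s\le\gamma$.
Hence $B/c_j\le2s\le2\gamma/\log(ej/\gamma)$, as claimed. It follows that
$\Sigma\le\gamma+\sum_{j>\gamma}\gamma^2/(ej)^2\le2\gamma$.

\emph{Step 4: conclusion.} Apply the bound on $X$ to $A=\{i:\psi[i]>a\}$ and
integrate over $a\in(0,1)$. With \eqref{eq:basic}, this gives
\[
 \frac{h^2}{3}M\err_r(\hat\vx)\le2h\lambda B
 +2h\sum_{m:\,\sigma_m=1}\langle\noise_m\rangle_r+4\gamma+\log(2/\delta).
\]
Since $2h\lambda B=16\gamma$, this is \eqref{eq:noisy}.
\end{proof}

For $r=0$, the sum in \eqref{eq:noisy} counts the labels that an adversary
corrupts in addition to the random outliers. For $r>0$, it shows that the
average noise is amplified by at most $6/h$, whatever the graph or the
dimension.

\section{Can Any Method Do Better?}

Fix the graph, $p\ge1$ and the norm. Consider random sampling with outlier rate
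$\eta$ and exact regular labels. Let $\mathcal R$ be the infimum of the numbers
$\epsilon$ for which some estimator achieves $\err_0\le\epsilon$ with
probability at least $1-\delta$, for every $\mu$, every outlier mechanism and
every signal with $B_0(\vx)\le B$. The estimator may be randomized and
computationally unbounded. It may know the graph, $B$, $\eta$ and $\mu$. We
write $\asymp$ for inequalities in both directions up to constant factors.

\begin{theorem}\label{thm:minimax}
For every connected weighted graph, every $B\ge c_1$ and every $M\ge1$,
\[
 \mathcal R\asymp
 \begin{cases}
 \min\Big\{1,\dfrac{D+\log(1/\delta)}{M}\Big\}
   &\text{if }\eta=0\text{ and }\delta\le1/20,\\[3mm]
 \min\Big\{1,\dfrac{\Gamma+\log(1/\delta)}{M}\Big\}
   &\text{if }0<\eta<1/2\text{ and }\delta\le1/(20M).
 \end{cases}
\]
The constants are absolute in the first case and depend only on $\eta$ in the
second. In both cases nLasso attains the rate.
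\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:clean} and~\ref{thm:noisy}. In the second
case we use $\log(eM)\le\log(1/\delta)$. The lower bounds use signals
$\one_A\vu$, with a fixed unit vector $\vu$.

\emph{The confidence term.} Choose a proper nonempty set $A$ with $w(A)=c_1$.
Put mass $a=\min\{1/2,\log(1/\delta)/(4M)\}$ on one node of $A$, and the
remaining mass outside $A$. Use no outliers. With probability
$(1-a)^M\ge\sqrt\delta$ that node is never sampled, and the signals $0$ and
$\one_A\vu$ produce the same data. For one of them, the error is at least $a$
with probability at least $\sqrt\delta/2>\delta$. Thus $\mathcal R\ge a$.

\emph{A family of signals.} If $\eta=0$, let $s=m=\min\{D,M\}$. If $\eta>0$, let
$(s,m)$ attain $\Gamma$. If $s\le3$, the confidence term already has the claimed
order. So assume $s\ge4$.

By Lemma~\ref{lem:SV}, $\V$ has a partition into $m+1$ sets whose cut weights
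sum to at most $2mc_m$. Select $\lceil m/2\rceil$ of them with cut weight at
most $4c_m$. At least one set is not selected. Put
\[
 k=\lfloor s/4\rfloor\ge s/8,\qquad
 Q=\big\lfloor\lceil m/2\rceil/k\big\rfloor\ge\max\{2,m/s\}.
\]
For an integer $q\in[2,Q]$ chosen below, form $k$ disjoint groups of $q$
selected sets. Pick one set from each group, uniformly and independently. Let
$A$ be their union and $\vx=\one_A\vu$. Then $B_0(\vx)\le4kc_m\le B$. Let $\mu$
put mass $a$, also chosen below, on one representative of each of the $kq$ sets.
The remaining mass goes to a set that was not selected.

We will show that, in each group, any rule misidentifies the picked set with
probability at least $1/10$. An estimator that is exact at all representatives
of a group identifies its picked set. Hence the number of groups containing an
incorrect representative has mean at least $k/10$. This number is at most $k$,
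so it is at least $k/20$ with probability at least $1/19>\delta$. The same holds
for some fixed signal of the family, and therefore
\begin{equation}\label{eq:lower}
 \mathcal R\ge ka/20 .
\end{equation}

\emph{Without outliers.} Take $q=2$ and $a=1/(4M)$, so that $kqa\le1$. A given
group receives no label with probability at least $1/2$. It is therefore
misidentified with probability at least $1/4$. Now \eqref{eq:lower} gives
$\mathcal R\ge\min\{D,M\}/(640M)$.

\emph{With outliers.} Let each label be an outlier with probability $\eta$, and
let outliers exchange the values $0$ and $\vu$. Put
\[
 J=(1-2\eta)\log\frac{1-\eta}{\eta},\quad
 \theta=\min\Big\{\frac14,\frac1{5J}\Big\},\quad
 q=\lceil\sqrt Q\,\rceil,\quad a=\frac{\theta\log q}{M}.
\]
Since $q\log q\le4Q$ and $kQ\le M$, we have $kqa\le1$. Condition on the picks in
all other groups. Two picks in a given group yield data laws with
Kullback--Leibler divergence $2aMJ\le0.4\log q$. So the mutual information
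between this pick and the data is at most $0.4\log q$.

By Fano's inequality, a success probability $\pi\ge0.9$ would require mutual
information at least $\pi\log q-H(\pi)>0.4\log q$. Here $H$ is the binary
entropy, and $H(\pi)\le H(0.9)<\frac12\log2$. Thus \eqref{eq:lower} applies.
Finally, $\log q\ge\frac12\log Q\ge\frac16\log(em/s)$, which gives
$\mathcal R\ge\theta\Gamma/(960M)$.
\end{proof}

The testing arguments follow the standard pattern of \cite{EHKV,MN}. It is known
from \cite{MN,ZH} that bounded label noise costs a logarithmic factor for some
hypothesis classes and not for others. For clustered graph signals, the cut
spectrum determines this cost, up to the confidence term.

Theorem~\ref{thm:minimax} holds for each individual graph, but takes the worst
case over sampling distributions. For a particular distribution, such as the
uniform one, another method may need fewer labels. We have not determined the
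sharp dependence on $\eta$ near $0$ or $1/2$. Also, \eqref{eq:noisy} treats
additive noise as adversarial and does not exploit a zero mean.

\end{document}
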